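# Minimax $L^2$ error bounds for the diffusion coefficient from rounded observations

Claude

*Autonomous unpublished manuscript*

## Definition of the problem.

Fix $s>0$ and $0<m<M$, and put $r=\lceil s\rceil-1$, $s'=s\wedge1$. Let $\Theta_s$ consist of the functions $\sigma\in C^r(\mathbb R)$ with values in $[m,M]$ whose derivatives of orders $1,\dots,r$ are bounded by $M$, and for which $|\sigma^{(r)}(u)-\sigma^{(r)}(v)|\le M|u-v|^{s-r}$. The equation
$$dX_t=\sigma(X_t)\,dW_t,\qquad X_0=x_0,$$
is solved, uniquely in law, by a time change of Brownian motion ([Karatzas and Shreve, 1991, Section 5.5]).

A *tick* $\alpha>0$ cuts the line into cells $[y,y+\alpha)$, $y\in\alpha\mathbb Z$. Up to a horizon $T\ge1$, the data record only the cell of each sampled value:
$$Y_n=[X_{n\Delta}],\quad 0\le n\le T/\Delta,\qquad\text{where } [u]=\alpha\lfloor u/\alpha\rfloor+\alpha/2 .$$

Let $L$ be the occupation density of $(X_t)_{t\le T}$. Fix a nondegenerate compact interval $K$ and $\nu>0$, and set $\mathcal L_x=\{L(x)\ge\nu\sqrt T\}$. We study the minimax error
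$$R=\inf_{\hat\sigma}\ \sup_{\sigma\in\Theta_s}\ \sup_{x\in K}\ \mathbb E_\sigma\big[\mathbf 1_{\mathcal L_x}|\hat\sigma^2(x)-\sigma^2(x)|^2\big]^{1/2}.$$
Define
$$\delta=\alpha\vee\sqrt\Delta,\qquad h=\big(\delta^2/\sqrt T\big)^{1/(2s+1)} .$$

Suppose that $\Delta\to0$, $\alpha\asymp\Delta^\gamma$ and $T\asymp\Delta^{-\theta}$ with $\gamma>0$, $\theta\ge0$, and that $s\le1$ or $T=1$. Theorems 1 and 2 below show that
$$R\asymp h^s+\Big(\frac\alpha J\Big)^s,\qquad
J=\begin{cases}\log(1/\Delta),&\gamma<1/2,\\[2pt] \log(1/\Delta)/\log\log(1/\Delta),&\gamma=1/2,\\[2pt] 1,&\gamma>1/2.\end{cases}\tag{1}$$

The first term says that rounding costs as much as sampling at step $\alpha^2$. Since positions inside a cell are never seen, one might expect the second term to be $\alpha^s$. This is so only when the tick is small compared with a typical increment. For $\gamma\le1/2$, the timing of the moves between cells reveals the shape of $\sigma$ inside a cell, down to the scale $\alpha/J$ and no further.

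Without rounding, the kernel estimator is due to [Florens-Zmirou, 1993]. The minimax rate $\Delta^{s/(2s+1)}$ for smooth $\sigma$ is due to [Hoffmann, 1999], and [Chorowski, 2014] gives the pointwise $L^2$ bound for $s=1$ from which we start. With rounding, [Delattre and Jacod, 1997] prove limit theorems for functionals of the increments. The rate $\delta$ was obtained for parametric models in [Delattre, 1997] and for integrated volatility in [Rosenbaum, 2009]. We know of no earlier determination of the minimax rate for the function $\sigma$ from rounded data.

**Notation.** All statements concern sufficiently small $\delta$. The constants $c,C$ and those in $\lesssim,\asymp,O(\cdot)$ may depend on $s,m,M,x_0,K,\nu$, on the order of a moment, and on constants and exponents in the hypotheses. They never depend on $\sigma$ or $x$. The norm $\|\cdot\|_p$ refers to $\mathbb P_\sigma$ for random variables and to Lebesgue measure for functions. The symbols $\mathbb P_u,\mathbb E_u$ indicate a start at $u$.

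## Local time and transition densities.

Put $\rho=\sigma^{-2}$. The semimartingale local time is $\ell=\sigma^2L$. The generator $\mathcal A=(2\rho)^{-1}d^2/du^2$, with domain $H^2(\mathbb R)$, is self-adjoint and nonpositive on $L^2(\rho)$. Its semigroup $P_t$ has a density $p_t(u,v)=q_t(u,v)\rho(v)$ with $q_t$ symmetric. We shall use
$$\|(P_tf)'\|_2\lesssim t^{-1/2}\|f\|_2,\qquad p_t\lesssim t^{-1/2},\qquad \mathbb P_u\Big(\sup_{t'\le t}|X_{t'}-u|>a\Big)\le2e^{-a^2/(2M^2t)}.\tag{2}$$
The first bound comes from the spectral theorem. The second follows from it by $\|f\|_\infty^2\le2\|f\|_2\|f'\|_2$ and duality. The third is the exponential martingale inequality.

**Lemma 1.** *Let $p\ge2$. Then $\sup_y\|\ell(y)\|_p\lesssim\sqrt T$. If $w$ is a finite signed measure of total mass zero with distribution function $G$, then $\|\int\ell\,dw\|_p\lesssim T^{1/4}\|G\|_2$.*

*Proof.* Tanaka's formula and the Burkholder–Davis–Gundy inequality give the first claim. By the Itô–Tanaka formula,
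$$\tfrac12\int\ell\,dw=\int_{X_0}^{X_T}G(u)\,du-\int_0^TG(X_t)\,dX_t .$$
The first term is bounded by $|X_T-X_0|^{1/2}\|G\|_2$. The second has bracket $\int G^2\ell$, whose $L^{p/2}$ norm is $O(\sqrt T\|G\|_2^2)$. □

The next lemma treats Riemann sums by spectral calculus, as is done for stationary processes in [Altmeyer and Chorowski, 2018].

**Lemma 2.** *Let $F$ be a function of $(X_0,X_\Delta,\dots,X_{k\Delta})$, where $1\le k\le T/\Delta$, and let $F_n$ be its shift by time $n\Delta$. Put $\bar F(u)=\mathbb E_uF$ and $\|F\|_*^2=\int\mathbb E_uF^2\,du$. Then, summing over $1\le n\le T/\Delta-k$,*
$$\Big\|\Delta\sum_nF_n-\int\bar F\rho\,\ell\,du\Big\|_2\lesssim\sqrt{k\Delta}\;T^{1/4}\|F\|_* .$$

*Proof.* By (2), $\mathbb EF_n^2\lesssim(n\Delta)^{-1/2}\|F\|_*^2$. Also $\sum_n(n\Delta)^{-1/2}\lesssim\sqrt T/\Delta$. The variables $F_n-\bar F(X_{n\Delta})$ are orthogonal within each residue class modulo $k$. So $F_n$ may be replaced by $\bar F(X_{n\Delta})$ at the stated cost.

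Let $f=\Delta^{-1}\int_0^\Delta P_t\bar F\,dt$. The function $(1-e^{-\lambda})^{-1}-\lambda^{-1}$ is bounded on $(0,\infty)$. Hence $\bar F-f=(I-P_\Delta)g$ with $\|g\|_2\lesssim\|F\|_*$. Thus $\sum_n(\bar F-f)(X_{n\Delta})$ is a martingale plus two boundary terms. The variables $\int_{n\Delta}^{(n+1)\Delta}\bar F(X_t)dt-\Delta f(X_{n\Delta})$ are martingale differences as well. Both contributions are bounded as above.

Finally $\int\bar F\rho\ell=\int_0^T\bar F(X_t)dt$. By (2), the omitted time intervals at the two ends contribute $O((k\Delta)^{3/4}\|F\|_*)$. □

**Lemma 3.** *Let $\rho=1+\eta$ with $\|\eta\|_\infty\le1/20$. A superscript $0$ refers to $\eta=0$.*

*(i) If $z\ne0$ and $|\operatorname{Im}z|\le2\operatorname{Re}z$, the kernel $g_z$ of $(z^2\rho-d^2/du^2)^{-1}$ satisfies $|g_z(u,v)|\le|z|^{-1}e^{-\frac34\operatorname{Re}z\,|u-v|}$.*

*(ii) For all $t>0$ and $u\in\mathbb R$,*
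$$\int\frac{(p_t-p_t^0)^2}{p_t^0}(u,v)\,dv\lesssim t^{-1/2}\int\eta^2(v)\,e^{-c(u-v)^2/t}\,dv .$$

*Proof.* We have $g_z^0=e^{-z|u-v|}/(2z)$ and $g_z=g_z^0-z^2g_z^0\eta g_z$. Give kernels the supremum norm with weight $e^{\frac34\operatorname{Re}z|u-v|}$. Composition with $z^2g_z^0\eta$ then has norm at most $4\|\eta\|_\infty|z|/\operatorname{Re}z\le1/2$. The Neumann series gives (i).

For (ii), scale to $t=1$. The Laplace transform of $t\mapsto q_t$ at $z^2/2$ is $2g_z$. Therefore
$$(q_1-q_1^0)(u,v)=-\frac1{\pi \mathrm i}\int\eta(w)\int e^{z^2/2}z^3g_z^0(u,w)g_z(w,v)\,dz\,dw,$$
where the inner contour is $z=a+|\xi|/2+\mathrm i\xi$, $\xi\in\mathbb R$, with any $a>0$. Put $D=|u-w|+|w-v|$ and choose $a=1+3D/4$. By (i), the inner integral is $O((1+D)e^{-9D^2/32})$. Since $q_1^0(u,v)^{1/2}\gtrsim e^{-D^2/4}$,
$$\frac{|q_1-q_1^0|}{(q_1^0)^{1/2}}(u,v)\lesssim\int|\eta(w)|(1+D)e^{-D^2/32}\,dw .$$
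Apply Cauchy–Schwarz and use $p_1-p_1^0=(q_1-q_1^0)\rho+q_1^0\eta$. □

To use Lemma 3 near a point $y$ for a general $\sigma\in\Theta_s$, we *truncate* $\rho$ to the range $[0.95\rho(y),1.05\rho(y)]$ and rescale time. Truncation preserves the $s'$-Hölder bound and leaves $\rho$ unchanged on $[y-c,y+c]$. The two diffusions can be coupled until they leave this interval, an event controlled by (2).

## Error above the scale of one tick.

**Theorem 1.** *For all $s>0$ and $T\ge1$ we have $R\lesssim h^s+\alpha^{s'}$. If $\alpha^{s'}\lesssim h^s$, then $R\asymp h^s$. In particular, for $T=1$ and $s\ge1/2$,*
$$R\asymp(\Delta\vee\alpha^2)^{s/(2s+1)},$$
*whatever the relative size of $\alpha$ and $\Delta$.*

*Proof.*

**1 (The estimator)** In Steps 1–3 we keep only every $\lceil\alpha^2/\Delta\rceil$-th observation. We may thus assume $\alpha\le\sqrt\Delta\asymp\delta$. For $y\in\alpha\mathbb Z$, summing as in Lemma 2 with $k=1$, put
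$$\hat L(y)=\frac\Delta\alpha\sum_n\mathbf 1\{Y_n=y+\alpha/2\},\qquad V(y)=2\sum_n|Y_{n+1}-y|\,\mathbf 1\{y\text{ lies between }Y_n\text{ and }Y_{n+1}\}.$$
Note that $\alpha\sum_yV(y)=\sum_n(Y_{n+1}-Y_n)^2$. So $V$ and $\hat L$ play the roles of the numerator and denominator of the Florens-Zmirou estimator.

Let $\beta=\alpha/\sqrt\Delta$, let $U$ be uniform on $[0,1]$, and let $Z$ be an independent standard normal variable. The mean of a normalized squared rounded increment, familiar from [Delattre and Jacod, 1997], is
$$\Psi(v)=\beta^2\,\mathbb E\lfloor U+\sqrt vZ/\beta\rfloor^2=v+\frac{\beta^2}6-\frac{\beta^2}{\pi^2}\sum_{j\ge1}j^{-2}e^{-2\pi^2j^2v/\beta^2}.$$
We have $\Psi'\ge1$, and every derivative of $\Psi$ is bounded on $[m^2,M^2]$ uniformly in $\beta\le1$.

Let $H=h\vee(r+1)\alpha$, and write $\langle\cdot\rangle$ for the average over grid points $y$ with $|y-x|\le H$. Put $\mathbf u(y)=(((y-x)/H)^j)_{0\le j\le r}$ and
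$$\hat\Gamma=\langle\hat L\mathbf u\mathbf u^\top\rangle,\qquad\hat\vartheta=\hat\Gamma^{-1}\langle V\mathbf u\rangle,$$
with $\hat\vartheta=0$ if $\hat\Gamma$ is singular. Let $\hat\sigma^2(x)$ minimize $|\Psi(v)-\hat\vartheta_0|$ over $v\in[m^2,M^2]$.

**2 (Averages over the window)** Put $\varepsilon=h^s+\alpha^{s'}$. We claim that for bounded deterministic weights $a(y)$,
$$\|\langle a(\hat L-L)\rangle\|_2+\|\langle a(V-\Psi(\sigma^2)L)\rangle\|_2\lesssim\sqrt T\,\varepsilon.\tag{3}$$

In Lemma 2, $V(y)$ corresponds to
$$F^y(u,v)=2\Delta^{-1}\,|[v]-y|\,\mathbf 1\{y\text{ lies between }u\text{ and }v\}.$$
The fraction of window points between $u$ and $v$ is $O((|v-u|+\alpha)/H)$. Cauchy–Schwarz and (2) therefore give $\|\langle aF^\cdot\rangle\|_*^2\lesssim1/H$. So we may replace $V(y)$ by $\int w_y\ell$, where $w_y(u)=\rho(u)\mathbb E_uF^y$. The cost is $O(\delta T^{1/4}H^{-1/2})=O(\sqrt Th^s)$.

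By (2), $w_y(u)\lesssim\delta^{-1}e^{-c(u-y)^2/\delta^2}$. Subtract from $w_y$ an atom of the same mass at $y$. The difference has a distribution function $|G_y(u)|\lesssim e^{-c(u-y)^2/\delta^2}$. The average $\langle aG_\cdot\rangle$ has supremum norm $O(\delta/H)$ and $L^1$ norm $O(\delta)$. By Lemma 1 we may replace $\int w_y\ell$ by $\ell(y)\int w_y$, at the same cost. It remains to check that
$$\int w_y=\rho(y)\Psi(\sigma^2(y))+O(\alpha^{s'}).\tag{4}$$

For constant $\sigma$ this is exact, by periodicity and the identity $\sum_yF^y=([v]-[u])^2/(\alpha\Delta)$. In general, let $F^y_\circ$ be $F^y$ with $v$ in place of $[v]$. Then
$$\Delta F^y_\circ=|v-y|-|u-y|-\operatorname{sgn}(u-y)(v-u).$$
Tanaka's formula gives $\mathbb E_uF_\circ^y=\Delta^{-1}\int_0^\Delta q_t(u,y)dt$. Its integral against $\rho$ equals $1$ for every $\sigma$.

The remainder $F^y-F^y_\circ$ is bounded by $\alpha/\Delta$ times the crossing indicator. Use truncation, Lemma 3(ii) and Cauchy–Schwarz. They show that replacing $\rho$ by the constant $\rho(y)$ changes the contribution of this remainder by $O(\alpha\Delta^{-1}\delta^{1+s'})=O(\alpha^{s'})$. This proves (4).

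The same argument applies to $\hat L$, with $w_y=\alpha^{-1}\rho\mathbf 1_{[y,y+\alpha)}$ of mass $\rho(y)+O(\alpha^{s'})$.

**3 (Upper bound)** Let $\vartheta^\top\mathbf u$ be the Taylor polynomial of $\Psi(\sigma^2)$ at $x$. By (3) and Lemma 1,
$$\|\langle V\mathbf u\rangle-\hat\Gamma\vartheta\|_2\lesssim\sqrt T\varepsilon .$$
The smallest eigenvalue of $\Gamma=\langle\mathbf u\mathbf u^\top\rangle$ is bounded below, because $H\ge(r+1)\alpha$. In the window, Lemma 1 gives $\|L(y)-L(x)\|_p\lesssim\sqrt TH^{s\wedge1/2}$ for every $p$. With (3) and Markov's inequality, we obtain for every fixed $c>0$
$$\mathbb P_\sigma\big(|\hat\Gamma-L(x)\Gamma|>c\sqrt T\big)\lesssim\varepsilon^2.\tag{5}$$
For small $c$, we have $|\hat\Gamma^{-1}|\lesssim T^{-1/2}$ on the part of $\mathcal L_x$ outside this event. Since $\hat\sigma^2$ is bounded and $\Psi'\ge1$, it follows that $R\lesssim\varepsilon$.

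**4 (Reduction to testing)** By the time change, $\ell(x)$ dominates the local time at $x$, at time $m^2T$, of a Brownian motion started at $x_0$. So $\mathbb P_\sigma(L(x)\ge3\nu\sqrt T)\ge4c_*$ for some $c_*>0$. By (5), the observable event $E=\{\langle\hat L\rangle\ge2\nu\sqrt T\}$ satisfies
$$\mathbb P_\sigma(E)\ge4c_*-o(1),\qquad\mathbb P_\sigma(E\setminus\mathcal L_x)=o(1).$$
Suppose the laws of the data under $\sigma_0$ and $\sigma_1$ are within $c_*$ in total variation. Splitting $E$ according to which value $\hat\sigma^2(x)$ is closer to, we get for every estimator
$$\sum_{i=0,1}\mathbb P_{\sigma_i}\Big(\mathcal L_x,\ |\hat\sigma^2(x)-\sigma_i^2(x)|\ge\tfrac12|\sigma_0^2(x)-\sigma_1^2(x)|\Big)\ge2c_*.\tag{6}$$
Hence $R\gtrsim\sup_K|\sigma_0^2-\sigma_1^2|$ for such a pair.

In all lower bounds we assume $m<1<M$, which is achieved by a linear change of time. Choose $x\in K\setminus\{x_0\}$ and a smooth compactly supported $\phi$ with $\phi'(0)=1$. With $c_0$ small, put
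$$\epsilon=c_0h^s,\qquad G(u)=u+\epsilon h\,\phi((u-x)/h),\qquad\sigma_0=1,\qquad\sigma_1=1/G'.$$
Both coefficients belong to $\Theta_s$, and their values at $x$ differ by an amount of order $\epsilon$.

**5 (Lower bound for $\alpha\le\sqrt\Delta$)** Disclose the unrounded sample. By the chain rule, Lemma 3(ii) and (2), its Kullback–Leibler divergence is at most a constant times
$$\epsilon^2+\epsilon^2h\sum_{1\le n\le T/\Delta}(n\Delta)^{-1/2}\lesssim c_0^2 .$$
Pinsker's inequality and Step 4 give $R\gtrsim h^s$.

**6 (Lower bound for $\alpha>\sqrt\Delta$)** The hypothesis implies $h\gtrsim\alpha$. Under $\sigma_1$, the process $G(X)$ is a Brownian motion with a drift of size $O(\epsilon/h)$, acting on an interval of length $O(h)$. By Girsanov's theorem and Lemma 1, removing this drift costs a divergence $O(\epsilon^2\sqrt T/h)=O(c_0^2)$. It remains to compare the cell labels of a Brownian motion for the two grids $\alpha\mathbb Z$ and $G(\alpha\mathbb Z)$.

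After its first visit to a grid point, cut the path into alternating phases. An *open* phase starts at a grid point and ends when the path has moved by $\alpha/3$. The next phase is *hidden* and ends at the next visit to a grid point. Disclose the initial piece, the increments of the path during open phases, and the duration and exit side of each hidden phase. The cell labels at all times are the same function of this record for both grids. Only the laws of the hidden phases differ.

Take $\alpha$ as the unit of length and $\alpha^2$ as the unit of time. The cells then have widths $d=1+O(\epsilon)$. Brownian motion started at $u\in(0,d)$ exits through $0$ at time $t$ with density
$$\frac\pi{d^2}\sum_{j\ge1}j\sin\frac{j\pi u}d\,e^{-j^2\pi^2t/(2d^2)}=\sum_{j\in\mathbb Z}\frac{u+2jd}{\sqrt{2\pi t^3}}\,e^{-(u+2jd)^2/(2t)}.$$
The two exit sides correspond to $u=1/3$ and $u=d-1/3$. Let $f_d$ be the resulting joint density of side and duration. Use the first series for large $t$, the second for small $t$, and positivity in between. This gives $|\partial_d\log f_d|\lesssim t+1/t$. Therefore
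$$\int(f_d-f_1)\log(f_d/f_1)\lesssim(d-1)^2\lesssim\epsilon^2 .$$

Only $O(h/\alpha)$ cells are affected. By the upcrossing inequality, each has on average $O(\sqrt T/\alpha)$ hidden phases that begin before the horizon. The chain rule bounds the total divergence by $O(\epsilon^2h\sqrt T/\alpha^2)=O(c_0^2)$. Step 4 completes the proof. □

## Error below the scale of one tick.

**Theorem 2.** *Let $0<s\le1$, $\alpha\asymp\Delta^\gamma$ and $T\asymp\Delta^{-\theta}$, with $\gamma>0$ and $\theta\ge0$. Suppose that $h/\alpha\to0$ as $\Delta\to0$. Then, with $J$ as in (1),*
$$R\asymp(\alpha/J)^s .$$

For $T=1$, the condition $h/\alpha\to0$ means $s<1/2$ and $\gamma<1/(2s+1)$. For Lipschitz coefficients and $\gamma\le1/2$ it means $\theta>2\gamma$.

We view $\rho$ as the mass density of a string. By Krein's theory a string is determined by its Weyl function (see [Kotani and Watanabe, 1982]). We estimate differences of Weyl functions at both ends of a cell and prove the required quantitative inversion directly. The lower bound counts dimensions, in the spirit of [Mandache, 2001].

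*Proof.* For $\gamma>1/2$ the upper bound is contained in Theorem 1. In Steps 1–4 let $\gamma\le1/2$.

**1 (The estimator)** Take $\alpha$ and $\alpha^2$ as units of length and time, with $x$ in the cell $[0,1)$. The sampling step becomes $\tau=\Delta/\alpha^2\lesssim1$, and $|\rho(u)-\rho(v)|\lesssim\alpha^s|u-v|^s$. The symbols $T$ and $\ell(x)$ keep their original meaning.

Put $\Lambda=\log(1/\alpha)$. We shall choose a small $\kappa>0$, a large $A$ and a small $c_1>0$, in this order. Let $n=\lfloor c_1J\rfloor$ and
$$(\omega,D)=\begin{cases}(1,\,1),&\gamma<1/2,\\(c_1/n,\ \lceil A\Lambda\rceil),&\gamma=1/2,\end{cases}\qquad\lambda_j=(\omega j)^2,\qquad f=\mathbf 1_{[-D-1,-D)} .$$
Let $F$ be the vector consisting of $\mathbf 1_{[0,1)}(X_0)$ and, for $1\le j\le n$ and $k\in\{0,1\}$, of
$$f(X_0)\,\tau\sum_ie^{-\lambda_ji\tau}\mathbf 1\{X_{i\tau}\ge k\},\qquad
f(X_0)\,\tau^2\sum_{i,i'}e^{-\lambda_ji\tau-\lambda_1i'\tau}\mathbf 1\{X_{i\tau}\ge k\}f(X_{(i+i')\tau}).\tag{7}$$
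The sums run over $1\le i,i'\le\Lambda^4/\tau$. All entries are functions of the rounded sample and are bounded by $\Lambda^C$.

Put $S(\sigma)=\int\rho(u)\mathbb E_uF\,du$. Let $\hat S$ be $\Delta/\alpha$ times the sum of the shifts of $F$, as in Lemma 2. In the original units, $F$ spans a time $O(\Lambda^4\alpha^2)$, and each entry has $\|\cdot\|_*\lesssim\Lambda^C\sqrt\alpha$. Moreover $\bar F$ vanishes at distance more than $(D+2)\alpha$ from $x$. So Lemmas 1 and 2 give
$$\|\hat S-\ell(x)S(\sigma)\|_2\lesssim\Lambda^CT^{1/4}\sqrt\alpha\asymp\sqrt T\,\Lambda^C\alpha^s(h/\alpha)^{s+1/2}.\tag{8}$$

Choose $(\hat l,\hat\sigma)\in[0,\infty)\times\Theta_s$ minimizing $|\hat S-\hat lS(\hat\sigma)|$ up to an error $\alpha^3$. The choice can be made from a fixed countable set, hence measurably.

Steps 2–4 prove the following stability bound. For $\sigma,\tilde\sigma\in\Theta_s$, $l\ge0$ and $d=|S(\sigma)-lS(\tilde\sigma)|$,
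$$\sup_{[0,1]}|\rho-\tilde\rho|\lesssim(\alpha/J)^s+\alpha^{-6\kappa}(d+\alpha^{2s}).\tag{9}$$
On $\mathcal L_x$, apply it with $\tilde\sigma=\hat\sigma$ and $l=\hat l/\ell(x)$. Then $d\lesssim T^{-1/2}(|\hat S-\ell(x)S(\sigma)|+\alpha^3)$. The ratio $h/\alpha$ is of the order of a positive power of $\alpha$. For small $\kappa$, (8) and (9) therefore give $R\lesssim(\alpha/J)^s$.

**2 (Weyl functions)** Put $d'=\alpha^{-4\kappa}(d+\alpha^3)$. We may assume $d'\le\alpha^\kappa$, since otherwise (9) is trivial. The first entry of $S$ gives
$$\int_0^1\rho=l\int_0^1\tilde\rho+O(d),\tag{10}$$
so $l\asymp1$. Truncate each of $\rho$ and $\tilde\rho$ around its value at $0$, and extend the sums in (7) to infinity. By (2) and $\lambda_1\gtrsim\Lambda^{-2}$, this changes $S$ by $O(\alpha^3)$.

By the symmetry of $P_t$, the entries of $S$ that come from (7) are now $\int_k^\infty\rho f_j$ and $\int_k^\infty\rho f_jf_1$, where
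$$f_j=\tau\sum_{i\ge1}e^{-\lambda_ji\tau}P_{i\tau}f .$$
For $u\ge0$, the function $t\mapsto e^{-\lambda_jt}P_tf(u)\mathbf 1_{t>0}$ is continuous on $\mathbb R$ and decays exponentially. Poisson summation gives
$$f_j(u)=\sum_{p\in\mathbb Z}(\lambda_j+2\pi \mathrm i p/\tau-\mathcal A)^{-1}f(u).$$
By Lemma 3(i) the series converges absolutely, and the terms $p\ne0$ sum to $O(e^{-c(D+u)/\sqrt\tau})$. For large $A$ this is $O(\alpha^4e^{-cu})$. This is the purpose of the distance $D$: far from the support of $f$, the effect of discrete sampling is negligible.

Put $\varphi_j=(\lambda_j-\mathcal A)^{-1}f$. Up to $O(\alpha^3)$, the entries of $S$ are thus
$$a_{jk}=\int_k^\infty\rho\varphi_j,\qquad b_{jk}=\int_k^\infty\rho\varphi_j\varphi_1 .$$
These are at most $\Lambda^C$. Comparison with Brownian motion through the time change gives $\varphi_j(u)\gtrsim\lambda_j^{-1/2}e^{-C\sqrt{\lambda_j}(u+D+1)}$. Hence $a_{jk}\ge\alpha^\kappa$ if $c_1$ is small.

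On $[0,\infty)$ we have $\varphi_j''=2\lambda_j\rho\varphi_j$. For $v>u\ge0$, the ratio $\varphi_j(v)/\varphi_j(u)$ is the Laplace transform of the passage time from $v$ to $u$. The same comparison shows that the Weyl function $\mu_j=-\varphi_j/\varphi_j'$ is of order $\lambda_j^{-1/2}$ on $[0,\infty)$. Integration by parts yields
$$2\lambda_ja_{jk}=-\varphi_j'(k),\qquad2(\lambda_j-\lambda_1)b_{jk}=(\varphi_j\varphi_1'-\varphi_j'\varphi_1)(k).$$
Consequently
$$\mu_1(k)-\mu_j(k)=\frac{(\lambda_j-\lambda_1)\,b_{jk}}{2\lambda_j\lambda_1\,a_{jk}a_{1k}} .$$
The right side is homogeneous of degree $-1$ in $(a,b)$, and its gradient is $O(\alpha^{-4\kappa})$ in the relevant range. Writing $\psi_j=\mu_j-\tilde\mu_j/l$, we conclude that
$$\psi_j(k)=\psi_1(k)+O(d'),\qquad 1\le j\le n,\quad k=0,1.\tag{11}$$

**3 (Linearization)** Put $z_j=\sqrt{2\lambda_j\rho(0)}=jz_1$, $\eta=\rho/\rho(0)-1$ and $\zeta_j=z_j\mu_j-1$. The Riccati equation $\mu_j'=2\lambda_j\rho\mu_j^2-1$ becomes
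$$\zeta_j'=z_j\big((2+\zeta_j)\zeta_j+\eta(1+\zeta_j)^2\big).\tag{12}$$
The function $\zeta_j$ is bounded and $2+\zeta_j\ge1$. Variation of constants from $+\infty$ gives, for $u\in[0,1]$,
$$|\zeta_j(u)|\lesssim z_j\int_u^\infty e^{-z_j(v-u)}|\eta(v)|\,dv\lesssim\alpha^s/\omega .$$
The analogous bound holds for $\tilde\rho$, centred at $\tilde\rho(0)$.

Let $\varepsilon=\alpha^s/\omega+d'$. Equation (11) with $j=2$, $k=0$, and equation (10) now give
$$\rho(0)=l^2\tilde\rho(0)+O(\varepsilon),\qquad\rho(0)=l\tilde\rho(0)+O(\varepsilon).$$
So $l=1+O(\varepsilon)$ and $\tilde\rho(0)=\rho(0)+O(\varepsilon)$. Define $\tilde\eta=\tilde\rho/\rho(0)-1$ and $\tilde\zeta_j=z_j\tilde\mu_j-1$. These also satisfy (12) and are $O(\varepsilon)$ on $[0,1]$.

Put $g=\eta-\tilde\eta-2(l-1)$ and $\xi_j=\zeta_j-\tilde\zeta_j+l-1$. On $[0,1]$,
$$\xi_j=z_j\psi_j+O(\varepsilon^2),\qquad\xi_j'=z_j\big(2\xi_j+g+O(\varepsilon^2)\big).$$
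Integrate $(e^{-2z_ju}\xi_j)'/z_j$ over $[0,1]$ and use (11). The error is $O(\varepsilon^2/\omega+d')$, so
$$\int_0^1e^{-2z_ju}g(u)\,du=e^{-2z_j}\psi_1(1)-\psi_1(0)+O\big(\alpha^{-5\kappa}(d+\alpha^{2s})\big).\tag{13}$$

**4 (Inversion)** For each $u_0\in[0,1]$ there is a probability density $\chi(u)=\sum_{j=1}^n\chi_je^{-2z_ju}$ on $[0,1]$ with
$$\chi(0)=\chi(1)=0,\qquad\int_0^1|u-u_0|\chi(u)\,du\lesssim\frac1n,\qquad\sum_j|\chi_j|\le(C/\omega)^n .$$

To construct it, put $t=e^{-2z_1u}$ and $w=(1-t)/(1-e^{-2z_1})$. Then $t\asymp1$ and $dw/du\asymp1$. Let $w_0$ be the value of $w$ at $u_0$. Let $\mathcal T$ be the Chebyshev polynomial of the largest odd degree not exceeding $n/4$, and take
$$\chi\ \propto\ t\,w(1-w)\Big(\frac{\mathcal T(w-w_0)}{n(w-w_0)}\Big)^4 .$$
This is a polynomial in $t$ of degree at most $n$ without constant term. Its last factor is $O(1\wedge|n(w-w_0)|^{-4})$ and is bounded below for $|w-w_0|\le1/n$. With $B=w_0(1-w_0)+1/n$, the mass before normalization is therefore of order $B/n$, and the first absolute moment about $u_0$ is $O(B/n^2)$. Expanding in powers of $t$ gives the bound on the coefficients.

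By the definition of $J$, we have $(C/\omega)^n\le\alpha^{-\kappa}$ in both regimes when $c_1$ is small. Multiply (13) by $\chi_j$ and sum over $j$. The unknown values $\psi_1(0)$ and $\psi_1(1)$ drop out, because $\chi$ vanishes at both ends. Since $g$ has Hölder constant $O(\alpha^s)$,
$$\sup_{[0,1]}|g|\lesssim(\alpha/n)^s+\alpha^{-6\kappa}(d+\alpha^{2s}).$$
Finally, (10) says that $\int_0^1g+(l-1)=O(d+\varepsilon^2)$. So $l-1$ obeys the same bound, and then so does $\eta-\tilde\eta$. This proves (9) and the upper bound.

**5 (Two coefficients that look alike from outside)** Choose a cell in $K$ whose closure avoids $x_0$. Let $I$ be its middle third if $\gamma<1/2$, and the whole cell otherwise. From now on $n=\lceil C_1J\rceil$, with $C_1$ large.

Measure $u$ from the left end of $I$. Define generalized monomials on $I$ by
$$e_0=1,\qquad e_1=u,\qquad e_{i+2}=\mathcal Ve_i,\qquad\text{where }\mathcal Vg(u)=2\int_0^u(u-v)\rho(v)g(v)\,dv .$$
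Thus $\mathcal Ae_{i+2}=e_i$. The series $\sum_i\lambda^ie_{2i}$ and $\sum_i\lambda^ie_{2i+1}$ are the fundamental solutions of $\mathcal A\varphi=\lambda\varphi$ on $I$.

Place $8n+1$ disjoint rescaled copies of a smooth bump in $I$, with width of order $\alpha/n$ and height $c(\alpha/n)^s$. Let $\eta_v$ be their linear combination with coefficients $v\in\partial[-1,1]^{8n+1}$. For $\rho=1+\eta_v$, record the values of $e_i$ and $e_i'$, $i<4n$, at the right end of $I$. This is a continuous map into $\mathbb R^{8n}$. By the Borsuk–Ulam theorem it takes the same value at some pair $\pm v$.

Put $\rho_\pm=1\pm\eta_v$. The corresponding $\sigma_\pm$ lie in $\Theta_s$, and $\sup_K|\sigma_+^2-\sigma_-^2|\asymp(\alpha/J)^s$. By (6), it suffices to show that the total variation distance between the two laws of the data tends to zero.

**6 (Lower bound for $\gamma<1/2$)** Rescale the cell to $[0,1]$. A hidden phase now starts when the path hits $I=[1/3,2/3]$ and ends when it hits $\{0,1\}$. Disclose its duration and exit side, and the whole path outside hidden phases. This record determines the data. The disclosed pieces of path are Brownian under both hypotheses.

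Let $\Phi_{a,b}(\lambda)$ be the value at $b$ of the solution of $\mathcal A\varphi=\lambda\varphi$ with $\varphi(a)=0$, $\varphi'(a)=1$. For a start at $u\in\{1/3,2/3\}$, the Laplace transforms of the duration, restricted to the two exit sides, are
$$\Phi_{0,u}/\Phi_{0,1}\qquad\text{and}\qquad\Phi_{u,1}/\Phi_{0,1}.$$
Hadamard's factorization gives $\Phi_{a,b}(\lambda)=(b-a)\prod_i(1+\lambda/\lambda^{(i)})$, where $\lambda^{(i)}$ are the Dirichlet eigenvalues of $-\mathcal A$ on $[a,b]$. In particular $|\Phi_{0,1}|\ge1$ on the imaginary axis. Compare the eigenvalues with those of the constant densities $0.95$ and $1.05$. This shows that both ratios are $O(e^{-c\sqrt{|\lambda|}})$ on that axis.

The Taylor coefficients of these functions $\Phi$ are bounded by $C^i/(2i)!$. By Step 5, those of order at most $n$ agree for $\rho_+$ and $\rho_-$. So for imaginary $\lambda$ with $|\lambda|\le cn^2$, the ratios differ by $O(e^{-n})$.

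By Fourier inversion, the densities of the duration differ uniformly by $O(e^{-cn})$. They have uniform exponential tails, so the laws of one hidden phase are within $O(ne^{-cn})$ in total variation. The expected number of hidden phases before the horizon is $O(\sqrt T/\alpha)$, a power of $1/\Delta$. For large $C_1$, coupling the phases one after another succeeds with probability tending to one.

**7 (Lower bound for $\gamma\ge1/2$)** Take $\sqrt\Delta$ and $\Delta$ as units. Then the sampling step is $1$, there are at most $N=T/\Delta$ steps, and $I=[0,\beta]$ with $\beta\lesssim1$.

In $L^2(I,\rho)$, Green's formula gives
$$(e_i,e_j)=\tfrac12\big[e_{i+2}'e_j-e_{i+2}e_j'\big]_0^\beta+(e_{i+2},e_{j-2}),\qquad e_{-1}=e_{-2}=0 .$$
By iteration and Step 5, the Gram matrices of $(e_i^+)_{i<2n}$ and $(e_i^-)_{i<2n}$ coincide. So $\iota:e_i^+\mapsto e_i^-$ is an isometry between their spans. It intertwines $\mathcal A_+$ and $\mathcal A_-$, and it preserves values and derivatives at both ends of $I$.

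Define $U:L^2(\rho_+)\to L^2(\rho_-)$ as the identity off $I$ and, on $I$, as the orthogonal projection onto the span followed by $\iota$. It is a contraction commuting with $\mathbf 1_I$. Its adjoint is the same construction with the signs exchanged. We claim that, in operator norm,
$$\|UP_1^+-P_1^-U\|\lesssim\varepsilon_n:=(C\beta^2/n)^{n-1}.\tag{14}$$

Let $f=P_t^+f_0$ with $\|f_0\|_2\le1$ and $t\in[1/2,1]$. The spectral theorem gives $\|\mathcal A_+^jf\|_\infty\lesssim C^jj!$. On $I$ we have the Taylor formula
$$f=\Pi f+\mathcal V^n\mathcal A_+^nf,\qquad\Pi f=\sum_{i<n}\big(\mathcal A_+^if(0)\,e^+_{2i}+(\mathcal A_+^if)'(0)\,e^+_{2i+1}\big).$$
Since $|\mathcal V^jg|\le(C\beta^2)^j\|g\|_\infty/(2j)!$, the remainder and its first two derivatives are $O(\varepsilon_n)$. The same holds with $\mathcal A_+f$ in place of $f$.

Consider the function equal to $\iota\Pi f$ on $I$ and to $f$ elsewhere. It is $C^1$ at $0$. At $\beta$, its value and derivative jump by $O(\varepsilon_n)$. Remove these jumps by adding a linear combination of two fixed smooth functions on $(\beta,\beta+1)$ that vanish near $\beta+1$. The result $\tilde Uf\in H^2(\mathbb R)$ depends linearly on $f$, and
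$$\|\tilde Uf-Uf\|_2+\|\mathcal A_-\tilde Uf-U\mathcal A_+f\|_2+\|\tilde U\mathcal A_+f-U\mathcal A_+f\|_2\lesssim\varepsilon_n .$$

Hence $t\mapsto\tilde UP_t^+f_0$ solves the heat equation for $\mathcal A_-$ on $[1/2,1]$, up to a source of size $O(\varepsilon_n)$. Duhamel's formula gives
$$UP_1^+=P_{1/2}^-UP_{1/2}^++O(\varepsilon_n).$$
Exchanging the signs and taking adjoints gives the same approximation for $P_1^-U$. This proves (14).

Now disclose each sampled value that lies outside $I$. For the others, disclose only that they lie in $I$. This record determines the data. From $u\notin I$, the density of spending exactly $j$ samples in $I$ and then moving to $v\notin I$ is the kernel $k_j^\pm(u,v)$ of $P_1^\pm(\mathbf 1_IP_1^\pm)^j$. By (14) and telescoping, $k_j^+-k_j^-$ has operator norm $O(N\varepsilon_n)$ on $L^2(I^c)$ for $j<N$.

Each $k_j^\pm(u,v)$ has the form $(q_{1/2}(u,\cdot),Q\,q_{1/2}(v,\cdot))$ with $Q$ a contraction. By (2) it is uniformly $\frac12$-Hölder in both variables. Testing against indicators of intervals of length $(N\varepsilon_n)^{2/3}$ gives
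$$|k_j^+-k_j^-|\lesssim(N\varepsilon_n)^{1/3}.$$
A displacement larger than $N^2$ within $N$ steps has probability $O(N^{-3})$. Sum over $j<N$, integrate over $|v-u|\le N^2$, and couple the at most $N$ successive returns to $I^c$. The total variation distance between the records is then at most a constant times
$$N^4(N\varepsilon_n)^{1/3}+N^{-2}.$$

It remains to note that $\varepsilon_n\le N^{-20}$ for large $C_1$. If $\gamma>1/2$, this holds because $\beta$ is of the order of a positive power of $\Delta$. If $\gamma=1/2$, it holds because $n\log n\sim C_1\log(1/\Delta)$. □

**Corollary.** *Let $T=1$, $s>0$ and $\alpha\asymp\Delta^\gamma$ with $\gamma>0$. Let $dX_t=b(X_t)dt+\sigma(X_t)dW_t$, where $\sigma\in\Theta_s$ and $b$ is an unknown measurable function with $|b|\le M$. Then*
$$\inf_{\hat\sigma}\ \sup_{\sigma,b}\ \sup_{x\in K}\ \mathbb E_{\sigma,b}\big[\mathbf 1_{\mathcal L_x}|\hat\sigma^2(x)-\sigma^2(x)|\big]\asymp(\Delta\vee\alpha^2)^{s/(2s+1)}+(\alpha/J)^s .$$

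*Proof.* We follow the change of measure in [Chorowski, 2014]. The Girsanov density $d\mathbb P_{\sigma,b}/d\mathbb P_\sigma$ has second moment at most $e^{M^2/m^2}$. By Cauchy–Schwarz, the $L^1$ error under $\mathbb P_{\sigma,b}$ is at most a constant times the $L^2$ error under $\mathbb P_\sigma$. This gives the upper bound. The lower bounds were proved in the form (6), so they apply to the $L^1$ error with $b=0$. □

**Remark.** The estimators use the constants defining $\Theta_s$, and we do not address adaptation. The error $R$ is a worst case over $x\in K$, so Theorem 2 does not exclude faster rates at special points such as grid points. The exact order of $R$ is not determined here for a fixed tick, or for $s>1$ with a horizon so long that $h^s=o(\alpha)$.
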